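\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sres}{\sigma_{\mathrm{res}}}

\title{\textbf{Separation Without Spectral Theory:\\
A Short Proof for Symbolic and Statistical World Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobrin and Chmiel~\cite{dc} separate two kinds of World Model. One that
executes the true law of motion makes only numerical errors. One that is
read linearly from a statistically aligned representation has a positive
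error floor on every non-Gaussian world. Their proof takes as a premise
the Gaussian uniqueness theorem of Klindt, LeCun, and
Balestriero~\cite{klb}, which is derived through Sturm--Liouville theory.
We give a self-contained proof that needs no such premise: the readouts
of a Gaussian representation are Gaussian, and so are their mean-square
limits. The argument
(1)~covers every non-Gaussian law and all dynamics;
(2)~gives one floor for all Gaussian encoders, optimal or not, of any
dimension; and
(3)~occupies one paragraph.
We also justify the numerical form of the floor and treat encoders that
are only whitened. The companion claim of unbounded error growth holds
for the first-order error used in~\cite{dc}, and we show by example that
it is false for exact rollouts.
\end{abstract}

\section{Introduction}

An estimate cannot be close to the state unless its distribution is close
to the distribution of the state. This remark is enough to prove the
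separation between symbolic and statistical World Models that forms the
main result of Dobrin and Chmiel~\cite{dc}. The separation has two sides.

\paragraph{The symbolic side.}
A Physics-Grounded Symbolic Architecture (PGSA) stores the physical
variables and applies the governing law to them. It identifies the state
exactly, and its numerical error is at most a geometric sum. Both facts
already have elementary proofs.

\paragraph{The statistical side.}
An aligned encoder brings consecutive states together while keeping its
output Gaussian. On a non-Gaussian world, every linear readout of that
output misses the state by a fixed amount. All the difficulty of the
existing proof is here. It appeals to a description of the
\emph{minimizers} of the alignment loss, and hence to the eigenfunctions
of the transition operator.

\paragraph{Why the minimizer is irrelevant.}
Every encoder that meets the constraint has Gaussian output, so each of
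its readouts is Gaussian. The Gaussian vectors form a closed set in mean
square. A non-Gaussian state lies outside this set and therefore at a
positive distance from it. That distance is the floor.

\paragraph{This paper.}
We turn the preceding paragraph into a proof and record what follows
from it.
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \textbf{A direct proof of the separation.}
Theorem~\ref{thm:main} contains the Symbolic Identifiability, Near-Infinite
Temporal Consistency, and Representation Bias Floor results of~\cite{dc}.
Its proof uses no result of~\cite{dc} or~\cite{klb}, and no other result
of this paper. The simplification is on the statistical side. On the
symbolic side we keep the standard argument.
\item \textbf{The scope of the temporal ceiling.}
We prove the first-order ceiling of~\cite{dc} and an exact ceiling for
ergodic worlds (Corollary~\ref{cor:ceiling}). The first-order statement
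does not carry over to exact rollouts (Proposition~\ref{prop:counter}).
\item \textbf{Two complements.}
The quantity measured in~\cite{dc} is a floor for every Gaussian encoder
(Proposition~\ref{prop:measured}). In diffusion worlds, a first variation
gives a floor under whitening alone (Proposition~\ref{prop:white}).
\end{enumerate}

\section{The Separation Problem and the Existing Proof}\label{sec:problem}

\paragraph{Setup.}
The world has states $z_t\in\R^n$, and a model produces estimates
$\hat z_t$. The error is $\epsilon_t=\|\hat z_t-z_t\|$ in the Euclidean
norm, and the horizon at tolerance $\delta>0$ is
$T^*(\delta)=\min\{t:\epsilon_t>\delta\}$, with $\min\emptyset=\infty$.
For the statistical results the states have a common law $p$, as
in~\cite{dc}, and $(z,z')$ denotes a pair of consecutive states. A vector
is \emph{Gaussian} if its characteristic function is
$\exp(iu\cdot m-\frac12u^\top\Sigma u)$, where $m$ is its mean and
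$\Sigma$ its covariance. We allow $\Sigma$ to be singular, so that affine
images of Gaussian vectors are Gaussian.

\paragraph{The statistical model.}
Spectral alignment is the LeJEPA problem~\cite{lejepa,klb}: over
measurable encoders $h\colon\R^n\to\R^d$,
\begin{equation}\label{eq:align}
  \text{minimize}\quad \mathcal L(h)=\E\|h(z')-h(z)\|^2
  \qquad\text{subject to}\quad h(z)\sim\mathcal N(0,I_d).
\end{equation}
We call any $h$ that meets the constraint a \emph{Gaussian encoder}. A
\emph{readout} is an estimate $\hat z_t=Ah(z_t)+c$, and the residual of
$h$ is
\[
  \sres^2(h)=\min_{A,c}\E\|Ah(z)+c-z\|^2 .
\]
If $p$ has finite second moments, least squares attains this minimum.
Otherwise every readout has infinite mean-square error.

\paragraph{The existing proof.}
To show that $\sres(h^*)>0$ at an optimum $h^*$, Dobrin and Chmiel note
that a zero residual would make $h^*$ linearly identifiable. They then
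cite the Gaussian uniqueness theorem of~\cite{klb}. That theorem is
stated for stationary worlds with independent coordinates and additive
noise, and asserts that $p$ is Gaussian if every minimizer of $\mathcal L$
under $\Cov h(z)=I_n$ is linear. Its proof relates minimizers to
eigenfunctions, passes to the Sturm--Liouville equation of a diffusion,
and solves the differential equation that an affine eigenfunction imposes
on $\log p$.

\section{The Symbolic Architecture}

We need two notions from~\cite{dc}. Here the world evolves by
$z_{t+1}=W(z_t)$.

\begin{definition}[Causal Basis]\label{def:basis}
A finite registry of executable functions contains a \emph{causal basis}
for $W$ if some composition $C$ of them agrees with $W$ on a dense set
$\mathcal D\subseteq\operatorname{dom}W$. The corresponding PGSA has
representation $h(z)=z$ and transition $C$.
\end{definition}

\begin{definition}[Precision]\label{def:precision}
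An implementation $\hat W$ of the PGSA has \emph{precision} $\mu>0$ if each
state $x$ to which it is applied lies in $\operatorname{dom}W$ and
satisfies $\|\hat W(x)-W(x)\|\le\mu$.
\end{definition}

Definition~\ref{def:precision} is the meaning that ``machine precision''
has in the proof given in~\cite{dc}.

\section{Main Results}

\begin{theorem}[Symbolic--Statistical Separation]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=3pt,topsep=3pt]
\item \textbf{Symbolic identifiability.}
Whatever the law of the state, a PGSA with a causal basis for $W$ has
$h(z)=z$ and zero one-step error at every $z\in\mathcal D$.

\item \textbf{Near-infinite temporal consistency.}
Let $W$ be $L$-Lipschitz, let $\hat W$ have precision $\mu$, and let
$\hat z_t=\hat W^t(z_0)$ with $z_0\in\operatorname{dom}W^t$ and $t\ge1$.
Then
\[
  \epsilon_t\le\mu\,(1+L+\dots+L^{t-1}).
\]
In particular, $T^*_{\mathrm{PGSA}}(\delta)>\delta/\mu$ when $L\le1$.

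\item \textbf{Representation bias floor.}
For each non-Gaussian law $p$ there is a constant $\sigma(p)\in(0,\infty]$
such that, for every dimension $d$, Gaussian encoder $h$, readout, and
time $t$,
\[
  \E\,\epsilon_t^2\;\ge\;\sres^2(h)\;\ge\;\sigma(p)^2\;>\;0 .
\]
More generally, $\E\,\epsilon_t^2\ge\sigma(p)^2$ for every estimate
$\hat z_t$ that has a Gaussian law.
\end{enumerate}
\end{theorem}

Setting $h=h^*$ in part~(c) gives the floor of~\cite{dc}. Since $\sigma(p)$
depends on $p$ alone, the floor is independent of the transition model,
the capacity, and the amount of data. It cannot be evaded by choosing
another optimum, a suboptimal encoder, or a wider embedding. The last
sentence of~(c) also covers readouts of an open-loop latent rollout, as
long as the predictor is affine or preserves the Gaussian prior.

\subsection{From the Floor to the Horizon}

The Statistical Temporal Ceiling of~\cite{dc} adds a claim about growth.
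For $d=n$, write $b(z)=h(z)-z$ and let $\hat W$ now denote the learned
transition. The argument there works with the first-order error
\[
  e_t=\Bigl\|\sum_{i=0}^{t-1}\hat W^i\bigl(b(z_{t-1-i})\bigr)\Bigr\|
\]
and assumes \emph{bias coherence}: for some
$0<\kappa\le\sup_z\|b(z)\|$, one has $e_t\ge t\kappa$ for all $t\ge1$ on
every trajectory in the support of $p$.

\begin{corollary}[Temporal Ceilings]\label{cor:ceiling}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=3pt,topsep=3pt]
\item Under bias coherence, $e_t>\delta$ for all $t>\delta/\kappa$. If
$T^*_{\mathrm{stat}}$ is the horizon of $e_t$ and $L\le1$, then
\[
  \frac{T^*_{\mathrm{PGSA}}}{T^*_{\mathrm{stat}}}
  >\frac{\kappa}{\mu}\cdot\frac{\delta}{\delta+\kappa}.
\]
\item Let $(z_t)$ be stationary and ergodic with non-Gaussian law $p$. Fix
a Gaussian encoder, a readout $(A,c)$, and $\delta<\sigma(p)$. Almost
surely, $\epsilon_t>\delta$ at a positive limiting fraction of times. If
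$p$ has bounded support and $A\ne0$, this holds for every $\delta$.
\end{enumerate}
\end{corollary}

Part~(a) is immediate from its assumption. In~\cite{dc} the conclusion is
stated for $\epsilon_t$, by way of a first-order lemma asserting
$\epsilon_t\ge e_t$. That step cannot be made exact, even for a linear
transition and an arbitrarily small bias.

\begin{proposition}[Coherence Does Not Force Growth]\label{prop:counter}
For every $\kappa>0$ there are a non-Gaussian world with $L=1$, an optimum
$h$ of~\eqref{eq:align}, and a linear $\hat W$ with zero latent prediction
error, such that bias coherence holds with constant $\kappa$ but the
rollout $\hat z_t=\hat W^t(h(z_0))$ has $\epsilon_t=\kappa$ for all $t$.
The error also stays bounded in $t$ if the model re-encodes its own
output, so that $\hat z_t=(\hat W\circ h)^t(z_0)$.
\end{proposition}

Appendix~\ref{app:proofs} contains the proofs.

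\section{The Formal Comparison}

\subsection{The Two Proofs}

Table~\ref{tab:compare} compares the two routes to the floor, counting the
imported theorem as part of the existing proof. Besides being shorter,
the direct route reaches further. A deterministic oscillator on a fixed
orbit has dependent coordinates and no density in its state space, so the
imported theorem does not apply to it. Theorem~\ref{thm:main}(c) does.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.13\textwidth}p{0.41\textwidth}p{0.37\textwidth}@{}}
\toprule
 & \textbf{Existing proof}~\cite{dc,klb} & \textbf{Theorem~\ref{thm:main}(c)}\\
\midrule
Tools & Spectral decomposition, Sturm--Liouville equation, differential
equation for $\log p$ & One limit of characteristic functions\\
\addlinespace
Worlds & Independent coordinates, additive noise & Any non-Gaussian law,
any dynamics\\
\addlinespace
Encoders & Optimal, with $d=n$ & All Gaussian encoders, any $d$\\
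\addlinespace
Constant & Depends on the optimum & Depends only on $p$\\
\bottomrule
\end{tabular}
\caption{Two proofs of the representation bias floor.}
\label{tab:compare}
\end{table}

\subsection{The Measured Floor}

Dobrin and Chmiel put a number on the floor by Gaussianizing each
coordinate separately and regressing the state on the result. That
representation need not be jointly Gaussian or solve~\eqref{eq:align}.
Its residual is a valid lower bound nonetheless.

\begin{proposition}[Numerical Floor]\label{prop:measured}
Let each coordinate $z^i$ of $z$ have mean $0$, variance $1$, and a
continuous distribution function $F_i$. Put $G_i=\Phi^{-1}(F_i(z^i))$,
where $\Phi$ is the standard normal distribution function. Let $R_i^2$ be
the fraction of the variance of $z^i$ explained by linear regression on
$G_1,\dots,G_n$. Then every readout $\hat z$ of every Gaussian encoder
satisfies $\E(\hat z^i-z^i)^2\ge1-R_i^2$.
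\end{proposition}

Averaging over $i$ gives the per-coordinate root-mean-square floor
$\sqrt{1-R^2}$, with $R^2=\frac1n\sum_iR_i^2$. This is the quantity that
\cite{dc} estimates at $0.077$ to $0.32$ on seven systems.

\subsection{Why the Gaussian Constraint Is Not an Added Assumption}
\label{sec:constraint}

One might suspect that the proof is short because it assumes Gaussian
output, whereas the uniqueness theorem of~\cite{klb} assumes only
whitening. But~\eqref{eq:align} is the learner defined in~\cite{klb}, and
\cite{dc} explicitly attributes the bias to its Gaussian prior.

Moreover, a floor for \emph{every} non-Gaussian world is false under
whitening alone. Let $p$ be any bounded law on $\R$ with mean $0$ and
variance $1$. For small $\rho>0$, give $(z,z')$ the law
$(1+\rho zz')\,p(dz)\,p(dz')$, whose marginals are both $p$. A centered
encoder of variance $1$ has $\mathcal L(h)=2-2\rho\,(\E[zh(z)])^2$. By
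Cauchy--Schwarz the minimizers are $h(z)=\pm z$, and their residual is
zero. Additive noise does not by itself repair the claim: if $z$ and $z'$
are independent random signs, every encoder is affine on the support.

\section{Weaker Regularization: The Whitened Case}

A floor under whitening therefore requires a hypothesis on the world. The
Sturm--Liouville argument of~\cite{klb} concerns diffusions with constant
noise. We cover this setting too, without assuming independent
coordinates or a discrete spectrum.

\begin{definition}[Diffusion World]
Let $p$ have a smooth positive density on an open subset of $\R^n$, let $K$
be a positive definite matrix, and let $\tau>0$. Let $H\ge0$ be the
self-adjoint operator on $L^2(p)$ associated with the form
$\E[\nabla f\cdot K\nabla\varphi]$ on the Sobolev space $W^{1,2}(p)$, so
that
\begin{equation}\label{eq:form}
  \E[(Hf)\,\varphi]=\E[\nabla f\cdot K\nabla\varphi]
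  \qquad(f\in\operatorname{dom}H,\ \varphi\in W^{1,2}(p)).
\end{equation}
In a \emph{diffusion world}, the transition operator
$Pf(z)=\E[f(z')\mid z]$ equals $e^{-\tau H}$.
\end{definition}

This is the operator description of the stationary process
$dz=K\nabla\log p\,dt+\sqrt{2K}\,dB$, reflected at any boundary and
sampled at lag $\tau$.

\begin{proposition}[Floor Under Whitening]\label{prop:white}
In a diffusion world with non-Gaussian $p$, every $h\colon\R^n\to\R^n$ that
minimizes $\mathcal L$ subject to $\Cov h(z)=I_n$ has $\sres(h)>0$.
\end{proposition}

\section{Related Work}

\textbf{World model identifiability.}
The separation and the PGSA are due to Dobrin and Chmiel~\cite{dc}, who
build on Klindt et al.~\cite{klb}. We know of no other proof of the
separation. Nicollier et al.~\cite{nicollier} extend the spectral analysis
to diffusions on manifolds when the target law equals the latent law.
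They also observe experimentally that a mismatched target harms linear
recovery, a case outside their theorems. Theorem~\ref{thm:main}(c) covers
that case for a Gaussian target.

\textbf{Error propagation.}
Parts~(a) and~(b) of Theorem~\ref{thm:main} are proved as in~\cite{dc}.
The recursion in~(b) is the discrete Gronwall argument of forward error
analysis; see~\cite{higham} for background.

\textbf{Distance from the Gaussian family.}
The closure of Gaussian laws under affine maps and limits is classical.
What we add is the observation that it replaces the uniqueness theorem in
this problem. Closure under limits is used in~\cite{fisher} to obtain an
error floor for a different approximation problem. Our $\sigma(p)$ is the
$L^2$-Wasserstein distance from $p$ to the Gaussian family, which del
Barrio et al.~\cite{delbarrio} use as a measure of non-normality on the
line. Proposition~\ref{prop:measured} applies their one-dimensional
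formula, which rests on Hoeffding's rearrangement
inequality~\cite{hoeffding}. We include the usual convexity proof.

\textbf{Characterizations of the Gaussian.}
Proposition~\ref{prop:white} follows an idea of Borovkov and
Utev~\cite{bu} and Chen and Lou~\cite{chenlou}: if linear functions are
extremal, a first variation yields Stein's identity~\cite{stein}. Its
final step is a weak form of the observation in~\cite{klb} that an affine
eigenfunction forces an affine score.

\section{Limitations}

\textbf{Only the statistical side becomes simpler.}
Part~(a) of Theorem~\ref{thm:main} unpacks a definition and part~(b) is one
triangle inequality. We claim no improvement on either. The number $\mu$
must bound the error of a whole step, including any discretization.

\textbf{The literal growth claim is not recovered.}
Proposition~\ref{prop:counter} refutes it for exact rollouts. The horizon
formulas $\delta/\mu$ and $\delta/\kappa$ of~\cite{dc} also come from
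one-sided bounds, so we state inequalities. For instance, an exact
implementation of the identity map has an infinite horizon.

\textbf{The floor concerns linear readouts of Gaussian output.}
A nonlinear decoder can invert an injective encoder. If $h(z)$ is only
within root-mean-square distance $\eta$ of a Gaussian vector, the triangle
inequality gives the weaker floor $\sigma(p)-\|A\|_{\mathrm{op}}\,\eta$.
Under whitening alone we treat only diffusion worlds. None of this shows
that a consistent model has to be symbolic.

\textbf{The remaining material of~\cite{dc} is not revisited.}
Its pixel-space and incomplete-registry results are separate from the
theorem proved here, and we have not repeated its measurements.

\section{Conclusion}

The symbolic error bound follows from the triangle inequality, and the
statistical floor follows from the closedness of the Gaussian family. The
floor is imposed by the constraint on the representation, so proving it
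requires no analysis of the alignment loss or of the dynamics.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}
(Symbolic--Statistical Separation)}

\textbf{(a)} By Definition~\ref{def:basis}, $h(z)=z$ and $C(h(z))=W(z)$ on
$\mathcal D$.

\medskip\noindent
\textbf{(b)} We have $\epsilon_0=0$ and, for $s<t$,
\[
  \epsilon_{s+1}
  \le\|\hat W(\hat z_s)-W(\hat z_s)\|+\|W(\hat z_s)-W(z_s)\|
  \le\mu+L\epsilon_s .
\]
Iterating gives the bound. If $L\le1$, then $\epsilon_t\le t\mu\le\delta$
for all $t\le\delta/\mu$.

\medskip\noindent
\textbf{(c)} Let $\sigma(p)^2$ be the infimum of $\E\|Y-Z\|^2$ over all
pairs of random vectors with $Y$ Gaussian and $Z\sim p$. Every readout
$Ah(z_t)+c$ is Gaussian and $z_t\sim p$, so only $\sigma(p)>0$ needs proof.
Suppose that $\E\|Y_k-Z_k\|^2\to0$ for a sequence of such pairs. Then $p$
has finite second moments, and by Cauchy--Schwarz the means $m_k$ and
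covariances $\Sigma_k$ of $Y_k$ converge to the mean $m$ and covariance
$\Sigma$ of $p$. Since $|e^{ix}-e^{iy}|\le|x-y|$, for every $u\in\R^n$,
\[
  \E\,e^{iu\cdot z}
  =\lim_k\E\,e^{iu\cdot Y_k}
  =\lim_k e^{iu\cdot m_k-\frac12u^\top\Sigma_ku}
  =e^{iu\cdot m-\frac12u^\top\Sigma u}.
\]
Thus $p$ is Gaussian, a contradiction. $\square$

\subsection*{Proof of Corollary~\ref{cor:ceiling} (Temporal Ceilings)}

\textbf{(a)} If $t>\delta/\kappa$, then $e_t\ge t\kappa>\delta$. Hence
$T^*_{\mathrm{stat}}\le\delta/\kappa+1$, while
$T^*_{\mathrm{PGSA}}>\delta/\mu$ by Theorem~\ref{thm:main}(b).

\medskip\noindent
\textbf{(b)} In both cases $\Pr(\epsilon_0>\delta)>0$. In the first this
holds because $\E\,\epsilon_0^2\ge\sigma(p)^2>\delta^2$. In the second it
holds because $z_0$ is bounded, whereas $Ah(z_0)+c$ is a nonconstant
Gaussian vector and so has unbounded support. Birkhoff's ergodic
theorem~\cite{birkhoff} states that a stationary ergodic sequence with
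marginal $p$ almost surely visits a given measurable set $S$ with limiting
frequency $p(S)$. Apply it to $S=\{x:\|Ah(x)+c-x\|>\delta\}$. $\square$

\subsection*{Proof of Proposition~\ref{prop:counter}
(Coherence Does Not Force Growth)}

Let $n=d=1$, let $G$ be standard normal, and put
\[
  z=G+\kappa\sgn G,\qquad h(x)=x-\kappa\sgn x,\qquad W=\hat W=\mathrm{id}.
\]
The law of $z$ has support $\{|x|\ge\kappa\}$, so it is not Gaussian. As
$h(z)=G$ and $\mathcal L(h)=0$, the encoder is optimal. The predictor is
exact because $\hat W\circ h=h\circ W$. The bias is $b(x)=-\kappa\sgn x$
and $z_t=z_0$, so $e_t=t\kappa$ throughout the support and coherence
holds. Yet $|\hat W^t(h(z_0))-z_t|=\kappa$ for every $t$.

For the second rollout, $h$ maps $[-r,r]$ into itself whenever
$r\ge\kappa$. Taking $r=|z_0|$ gives
$|(\hat W\circ h)^t(z_0)-z_t|\le2|z_0|$ for every $t$. $\square$

\subsection*{Proof of Proposition~\ref{prop:measured} (Numerical Floor)}

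Write $X=z^i$, $G=G_i$, and $r=\E[XG]$. Then $G$ is standard normal and
$X=q(G)$ almost surely, where $q=F_i^{-1}\circ\Phi$ is nondecreasing and
$F_i^{-1}$ is the quantile function. Since $\hat z^i$ is Gaussian, it
equals $a+sG'$ with $s\ge0$ and $G'$ standard normal (take $G'=G$ if
$s=0$).

The function $\psi(x)=\int_0^xq$ is convex, and
\[
  \psi(G')-\psi(G)\ge q(G)(G'-G)=X(G'-G).
\]
The terms on the left have the same law. They are integrable because
$|\psi(G)|\le|G|\,(|X|+|q(0)|)$. Taking expectations gives $\E[XG']\le r$,
and therefore
\[
  \E(\hat z^i-X)^2=1+a^2+s^2-2s\,\E[XG']\ge1+s^2-2sr\ge1-r^2 .
\]
Regression on $G_i$ alone explains a fraction $r^2$ of the variance, so
$r^2\le R_i^2$. $\square$

\subsection*{Proof of Proposition~\ref{prop:white} (Floor Under Whitening)}

Suppose that $\sres(h)=0$. After centering $z$ and $h$, we have $z=Ah(z)$
almost surely. The covariance $\Sigma=AA^\top$ of $z$ is invertible because
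$p$ has a density. Hence the components of $h$ and the coordinates of $z$
span the same subspace $V$ of $L^2(p)$.

Whitening gives $\mathcal L(h)=2n-2\sum_i\langle h_i,Ph_i\rangle$. Let
$\varphi$ be a unit vector of $L^2(p)$ orthogonal to $V$ and to the
constants. Replacing $h_i$ by $h_i\cos\theta+\varphi\sin\theta$ preserves
whitening. Since $P$ is self-adjoint, differentiating the loss at
$\theta=0$ gives $\langle Ph_i,\varphi\rangle=0$. Also
$\langle Ph_i,1\rangle=\E\,h_i=0$, so $PV\subseteq V$.

Thus $V$ has a basis of eigenfunctions of $P=e^{-\tau H}$. By the spectral
theorem these are eigenfunctions of $H$, because $x\mapsto e^{-\tau x}$ is
injective. So $Hz=Mz$ coordinatewise for some matrix $M$. Applying
\eqref{eq:form} with $f$ equal to each coordinate gives
\[
  M\,\E[z\varphi]=K\,\E[\nabla\varphi]\qquad(\varphi\in W^{1,2}(p)).
\]
Letting $\varphi$ run through the coordinates yields $M\Sigma=K$. Hence $M$
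is invertible and $\E[z\varphi]=\Sigma\,\E[\nabla\varphi]$. Use this on the
real and imaginary parts of $e^{iu\cdot z}$. The characteristic function
$\chi$ of $z$ then satisfies $\nabla\chi(u)=-\Sigma u\,\chi(u)$, so
$\chi(u)\,e^{u^\top\Sigma u/2}$ is constant and equal to $1$. Thus $p$ is
Gaussian, a contradiction. $\square$

\end{document}
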